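# An elementary proof of efficient relative error inference for heterogeneous treatment effect estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two estimators of a heterogeneous treatment effect (HTE) can be ranked by their relative error, the difference of their mean squared errors. Gao (2024) showed that a cross-fitted one-step estimator of the relative error is asymptotically normal, efficient in the nonparametric model, and unbiased when either nuisance component is correct. The usual justification of efficiency passes through local asymptotic normality, Le Cam's lemmas and the convolution theorem. We give a short, complete proof that uses none of these. It consists of one algebraic identity and two second moment computations, one for a sum and one for a product of independent variables. We also correct a normalization in the printed statement and make three tacit conditions explicit, showing by example that none can simply be dropped. The same argument proves the companion theorem on absolute error.

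## 1 Introduction

Personalized decisions in medicine and policy rely on estimates of heterogeneous treatment effects, and an analyst usually has several candidates. Choosing among them is hard because no individual effect is ever observed. Gao (2024) proposed to base the choice on a confidence interval for the relative error of two candidates. The main result of that paper, its Theorem 4.1, says that the interval is asymptotically valid and that the estimator at its center is efficient and doubly robust.

The proof given there identifies the relative error with a weighted average treatment effect and then appeals to general semiparametric theory. A reader who follows the references must work through the analysis of cross-fitting and, for efficiency, the theory of Gaussian limit experiments.

In this paper, we prove the whole theorem from elementary probability. The main simplification concerns efficiency. Perturb the law of each observation by a factor $1+h/\sqrt n$. The likelihood ratio of the sample then has variance at most $\exp(\|h\|_2^2)-1$, so the Cauchy–Schwarz inequality limits how far any expectation can move. Applied to indicators, this bound carries the expansion of the estimator over to the perturbed laws. Applied to a truncated competitor, it shows that no regular estimator has smaller asymptotic variance. No log-likelihood is expanded and no limit experiment is constructed.

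**Organization.** Section 2 fixes the setting and reviews earlier work. Section 3 recalls the estimator and explains how the printed statement must be read. Section 4 states the theorem, compares our proof with the standard one, and treats absolute error. Section 5 concludes. The proofs are in Appendix B and the counterexamples in Appendix C.

## 2 Formulation and background

### 2.1 Potential outcome model

The test data $Z_i=(X_i,W_i,Y_i)$, $1\le i\le n$, are i.i.d. with law $P$. Here $X$ is a covariate vector, $W\in\{0,1\}$ is the treatment, and $Y=Y(W)$ is the observed potential outcome. Put

$$
e(x)=P(W=1\mid X=x),\qquad \mu_w(x)=\mathbb E[Y\mid X=x,W=w],\qquad \tau=\mu_1-\mu_0 .
$$

Under SUTVA, unconfoundedness and overlap, $\tau(x)$ equals the HTE $\mathbb E[Y(1)-Y(0)\mid X=x]$. The causal assumptions play no further role. The *nonparametric model* consists of the laws of $Z$ with $Y$ bounded and $e$ bounded away from $0$ and $1$.

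### 2.2 Absolute error and relative error

The candidates $\hat\tau_1,\hat\tau_2$ are trained on separate data and are treated as fixed square-integrable functions. With $d=\hat\tau_1-\hat\tau_2$, the absolute and relative errors are

$$
\phi(\hat\tau)=\mathbb E[(\hat\tau(X)-\tau(X))^2],\qquad
\delta=\phi(\hat\tau_1)-\phi(\hat\tau_2)=\mathbb E[(\hat\tau_1^2-\hat\tau_2^2-2d\tau)(X)].
$$

We write $\delta(Q)$ for the relative error under another law $Q$.

As in Gao (2024), efficiency means minimal asymptotic variance. We use the standard formalization (van der Vaart, 1998, Section 25.3). For a bounded function $h(Z)$ with mean zero, and for small $|t|$, define

$$
dP_t=(1+th)\,dP. \tag{1}
$$

These scores $h$ are dense in the mean-zero subspace of $L^2(P)$, which is the full nonparametric tangent space. A mean-zero $\psi\in L^2(P)$ is the *efficient influence function* if $\frac{d}{dt}\delta(P_t)|_{t=0}=\mathbb E[h\psi]$ for every $h$. By density, there is at most one such function.

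An estimator $T_n$ is *regular with limit $U$* if, for every $h$,

$$
\sqrt n\,\{T_n-\delta(P_{1/\sqrt n})\}\xrightarrow{d}U
\quad\text{when the sample is drawn from }P_{1/\sqrt n},
$$

and the law of $U$ does not depend on $h$. Variances are compared among regular estimators.

### 2.3 Literature of relative error and efficiency

The theorem proved here is due to Gao (2024). Guo, Li, Tian and Wu (2025) modify the nuisance fits to tolerate misspecified outcome models. Guo and Gao (2025) use the theorem to select among many candidates. The estimator is a weighted form of augmented inverse propensity weighting (Robins, Rotnitzky and Zhao, 1994), and the efficiency bound goes back to Hahn (1998) and Hirano, Imbens and Ridder (2003).

The closest earlier arguments are those of Kennedy (2022) and Wager (2024), which streamline the cross-fitting analysis of Chernozhukov et al. (2018). They compare the estimator with an oracle, condition on the training folds, and use the product form of the bias. Our proof of asymptotic normality is a compressed version of theirs. Reading the pathwise derivative off a second-order remainder is also known: see Kennedy, Balakrishnan and Wasserman (2021, Lemma 2) and Chen, Kennedy and Balakrishnan (2026).

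We depart from the standard route in passing from the influence function to optimality. That step is normally supplied by the convolution or local minimax theorem and by Le Cam's third lemma (van der Vaart, 1998, Theorems 25.20 and 25.21, Lemma 25.23). We use instead the inequality of Hammersley (1950) and Chapman and Robbins (1951). It is classical that this inequality has the Cramér–Rao bound as a limit (see Derumigny and Schmidt-Hieber, 2020), and that likelihood ratios bounded in $L^2$ give contiguity. Takatsu and Kuchibhotla (2024) derive local minimax bounds from related inequalities. Our contribution is to show that these tools suffice for every assertion of Gao's theorem.

## 3 Relative error estimator and issues

### 3.1 Estimation via influence functions

Let $(\tilde\mu_0,\tilde\mu_1,\tilde e)$ be any guess for the nuisance functions. Write $I_w=\mathbf 1\{W=w\}$, $\tilde e_1=\tilde e$ and $\tilde e_0=1-\tilde e$. Suppressing the argument $X$, define

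$$
\tilde\Gamma_w=\tilde\mu_w+\frac{I_w(Y-\tilde\mu_w)}{\tilde e_w},\qquad
\tilde F=\hat\tau_1^2-\hat\tau_2^2-2d\,(\tilde\Gamma_1-\tilde\Gamma_0). \tag{2}
$$

The symbols $e_w,\Gamma_w,F$ denote the same expressions at the true nuisance functions. Set $\psi=F-\delta$ and $V=\mathbb E[\psi^2]$.

Split the indices, independently of the data, into a fixed number of folds $D_1,\dots,D_K$. Let $\tilde F^{-k}$ be (2) with nuisance functions fitted outside $D_k$. Gao's estimators are

$$
\hat\delta=\frac1n\sum_{k=1}^K\sum_{i\in D_k}\tilde F^{-k}(Z_i),\qquad
\hat V=\frac1n\sum_{k=1}^K\sum_{i\in D_k}\bigl(\tilde F^{-k}(Z_i)-\hat\delta\bigr)^2. \tag{3}
$$

### 3.2 Issues of the printed statement

The printed theorem divides $\hat\delta-\delta$ by $\sqrt{n\hat V}$. Since $\hat V$ estimates the variance of one summand, that ratio tends to zero. The intended denominator is $\sqrt{\hat V/n}$, as in the restatement by Guo and Gao (2025). Three conditions are also left unstated.

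**Assumption 3.1.**

- (i) The fitted propensity scores lie in $[\eta,1-\eta]$ for a fixed $\eta>0$.
- (ii) The difference $d=\hat\tau_1-\hat\tau_2$ is bounded.
- (iii) $\operatorname{Var}(Y\mid X,W)>0$ almost surely.

Part (i) is invoked in the appendix of Gao (2024). Part (ii) holds whenever the candidates predict within a bounded range. In the additive noise model of that paper, part (iii) says only that the noise is not identically zero. Appendix C shows that the theorem becomes false if any one of the three is deleted.

## 4 Relative error estimation and inference

### 4.1 Normality, efficiency and unbiasedness

Norms below are taken under $P$, with fitted functions held fixed.

**Theorem 4.1** (Gao, 2024). *Suppose that Assumption 3.1 and the following conditions hold.*

- *(a) $Y$ is bounded and $\eta<e(X)<1-\eta$ for some $\eta>0$.*
- *(b) In every fold and for $w=0,1$,*
$$
\|\tilde\mu_w-\mu_w\|_2+\|\tilde e-e\|_2=o_p(1),\qquad
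\|(\tilde\mu_w-\mu_w)(\tilde e-e)\|_1=o_p(n^{-1/2}).
$$
- *(c) $\mathbb E[d(X)^2]\ne0$.*

*Then $0<V<\infty$, $\hat V\xrightarrow{p}V$, and*

$$
\sqrt n(\hat\delta-\delta)=\frac1{\sqrt n}\sum_{i=1}^n\psi(Z_i)+o_p(1),\qquad
\frac{\hat\delta-\delta}{\sqrt{\hat V/n}}\xrightarrow{d}\mathcal N(0,1). \tag{4}
$$

*Moreover, $\hat\delta$ is efficient in the nonparametric model: $\psi$ is the efficient influence function, $\hat\delta$ is regular with limit $\mathcal N(0,V)$, and the limit of every regular estimator has variance at least $V$.*

*Finally, suppose that*

- *(d) in every fold, either $\tilde e=e$ or $(\tilde\mu_0,\tilde\mu_1)=(\mu_0,\mu_1)$.*

*Then $\mathbb E[\hat\delta]=\delta$ whenever the summands of $\hat\delta$ have expectations, for instance when the fitted means are uniformly bounded. This assertion needs neither (b) nor (c).*

Condition (c) and Assumption 3.1(iii) are used only to show that $V>0$, and may be replaced by that inequality.

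### 4.2 Advantages of the second moment proof

- (i) **One inequality gives both halves of efficiency.** The standard route uses a log-likelihood expansion and Le Cam's lemmas for regularity, and a Gaussian limit experiment for the lower bound. Inequality (11) below, whose proof takes two lines, does the work of all three.
- (ii) **One estimate handles cross-fitting.** The bound (10) controls the empirical process term, the remainder and the variance estimator together.
- (iii) **No influence function calculus is needed.** The identity (5) yields the bias, the continuity in the nuisance functions, the pathwise derivative and unbiasedness. The covariates need not be discrete, and the fitted means need not be bounded for the asymptotic claims.

Beyond basic integration theory, we use only the law of large numbers, Lévy's continuity theorem and Slutsky's lemma.

### 4.3 Beyond relative error

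Gao's estimator of the absolute error $\phi(\hat\tau)$ averages the cross-fitted values of

$$
(\tilde\tau-\hat\tau)^2+2(\tilde\tau-\hat\tau)(\tilde\Gamma_1-\tilde\Gamma_0-\tilde\tau),\qquad \tilde\tau=\tilde\mu_1-\tilde\mu_0 .
$$

Expanding shows that this is exactly $\tilde F$ for the pair $(\hat\tau_1,\hat\tau_2)=(\hat\tau,\tilde\tau)$. Our proof therefore also gives Theorem 3.1 of Gao (2024).

**Corollary 4.1.** *Assume (a) and Assumption 3.1(i) and (iii). Suppose that $\hat\tau$ and the fitted means are uniformly bounded, that each nuisance error is $o_p(n^{-1/4})$ in $L^2(P)$, and that $\phi(\hat\tau)>0$. Then the normality and efficiency assertions of Theorem 4.1 hold for the absolute error estimator, with $\phi(\hat\tau)$ in place of $\delta$ and with $F$ formed from the pair $(\hat\tau,\tau)$.*

## 5 Discussions

The guarantees for relative error inference follow from an exact formula for the effect of wrong nuisance functions and from two second moments. We mention two questions outside the scope of the theorem.

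- The candidates are fixed here. When they approach each other as $n$ grows, $V$ tends to zero. It would be useful to know which nuisance learners make the bound (10) small relative to $V$.
- The efficiency argument uses only a linear expansion of the estimator and a matching derivative of the estimand. It may similarly shorten the analysis of other evaluation criteria, such as errors on the natural parameter scale.

## Appendix A. Notations

We write $Pf=\int f\,dP$, with any fitted function held fixed. The symbols $\mathbb E$, $\operatorname{Var}$ and $\operatorname{Cov}$ refer to the whole sample under $P$. They also average over the split and any randomization of the estimators, which are independent of the data and have the same law under every sampling distribution. We take one $\eta$ that serves in both (a) and Assumption 3.1(i), and put $S_n=n^{-1/2}\sum_i\psi(Z_i)$. An upper bound containing an infinite norm is read as $+\infty$.

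## Appendix B. Proofs

*Proof of Theorem 4.1.* We begin with an identity, and then derive the influence function, the asymptotic distribution, efficiency and unbiasedness.

**The identity.** The variables $\Gamma_w$ are bounded and $\mathbb E[\Gamma_w\mid X]=\mu_w$. Hence $F=d\,(\hat\tau_1+\hat\tau_2-2\Gamma_1+2\Gamma_0)$ lies in $L^2(P)$, and $PF=\delta$. For a fixed guess, subtraction gives

$$
\tilde\Gamma_w-\Gamma_w=(\tilde\mu_w-\mu_w)\Bigl(1-\frac{I_w}{\tilde e_w}\Bigr)+I_w(Y-\mu_w)\Bigl(\frac1{\tilde e_w}-\frac1{e_w}\Bigr). \tag{5}
$$

The last term has conditional mean zero given $X$, so

$$
\mathbb E[\tilde\Gamma_w-\Gamma_w\mid X]=\frac{(\tilde\mu_w-\mu_w)(\tilde e_w-e_w)}{\tilde e_w}. \tag{6}
$$

Suppose that $\eta\le\tilde e\le1-\eta$ and $\tilde\mu_w\in L^2(P)$. Multiplying (6) and (5) by $2d$ gives, respectively,

$$
|P\tilde F-\delta|\le\frac{2\|d\|_\infty}{\eta}\sum_{w}\|(\tilde\mu_w-\mu_w)(\tilde e-e)\|_1, \tag{7}
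$$

$$
\|\tilde F-F\|_2\le C\Bigl(\|\tilde e-e\|_2+\sum_w\|\tilde\mu_w-\mu_w\|_2\Bigr). \tag{8}
$$

The constant $C$ depends only on $\eta$ and the bounds on $Y$ and $d$.

**Efficient influence function.** Fix $h$ as in (1) and put $c=P(h\psi)$. Given $X$, or given $(X,W)$, the conditional law under $P_t$ has density

$$
\frac{1+th}{\mathbb E[1+th\mid\cdot\,]}=1+O(t)
$$

with respect to the conditional law under $P$, uniformly in $Z$. Since $W$ and $Y$ are bounded, the nuisance functions of $P_t$ are uniformly within $O(t)$ of those of $P$. In particular, $P_t$ belongs to the model for small $|t|$.

Apply (7) with $P_t$ as the true law and the nuisance functions of $P$ as the guess. This gives

$$
\delta(P_t)=P_tF+O(t^2)=\delta+tc+O(t^2). \tag{9}
$$

Thus $\psi$ is the efficient influence function.

**Asymptotic distribution: the second moment of a sum.** Fix a fold $k$, let $\Delta=\tilde F^{-k}-F$, and put

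$$
R_k=\frac1n\Bigl(\sum_{i\in D_k}\Delta(Z_i)\Bigr)^2+\frac1n\sum_{i\in D_k}\Delta(Z_i)^2 .
$$

Let $\mathcal G_k$ be generated by the split, the randomization and the data outside $D_k$. Given $\mathcal G_k$, each sum has at most $n$ i.i.d. terms. Expanding the square and using (7), (8) and (b), we get

$$
\mathbb E[R_k\mid\mathcal G_k]\le2\|\Delta\|_2^2+n(P\Delta)^2=o_p(1). \tag{10}
$$

By bounded convergence, $\mathbb E[R_k\wedge1]\le\mathbb E\bigl[\mathbb E[R_k\mid\mathcal G_k]\wedge1\bigr]\to0$. Hence $R_k=o_p(1)$.

Let $s_n$ be the empirical standard deviation of $F(Z_1),\dots,F(Z_n)$, with divisor $n$. The empirical standard deviation is a seminorm, bounded by the root mean square. Therefore

$$
|\sqrt n(\hat\delta-\delta)-S_n|\le\sum_kR_k^{1/2},\qquad
|\hat V^{1/2}-s_n|\le\Bigl(\sum_kR_k\Bigr)^{1/2}.
$$

The first bound proves the expansion in (4). The second, with the law of large numbers, proves $\hat V\xrightarrow{p}V$. By (c) and Assumption 3.1(iii),

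$$
V\ge\mathbb E[\operatorname{Var}(F\mid X,W)]\ge4\,\mathbb E[d^2\operatorname{Var}(Y\mid X,W)]>0 .
$$

We find the limit of $S_n$ under $P$ and under $P_{1/\sqrt n}$ at once. Since $h$ is bounded, $Ph=P\psi=0$ and $\psi\in L^2(P)$, Taylor's formula gives, for each real $u$,

$$
P\Bigl[\Bigl(1+\frac h{\sqrt n}\Bigr)\exp\Bigl(\frac{\mathrm iu\psi}{\sqrt n}\Bigr)\Bigr]=1+\frac{\mathrm iuc-u^2V/2}{n}+o(1/n).
$$

Taking $n$th powers shows that $S_n\xrightarrow{d}\mathcal N(c,V)$ under $P_{1/\sqrt n}$. The case $h=0$ and Slutsky's lemma complete the proof of (4).

**Efficiency: the second moment of a product.** Let $\mathbb E_h$ denote expectation when the sample is drawn from $P_{1/\sqrt n}$. The likelihood ratio is $L_n=\prod_i(1+h(Z_i)/\sqrt n)$. Under $P$ it has mean $1$ and second moment $(1+\|h\|_2^2/n)^n\le\exp(\|h\|_2^2)$. For every bounded statistic $G$, the Cauchy–Schwarz inequality gives

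$$
(\mathbb E_hG-\mathbb EG)^2=\operatorname{Cov}(L_n,G)^2\le\bigl(\exp(\|h\|_2^2)-1\bigr)\operatorname{Var}(G). \tag{11}
$$

First take $G$ to be an indicator. By (11), events whose probability tends to zero under $P$ also have probability tending to zero under $P_{1/\sqrt n}$. So the expansion in (4) remains valid under $P_{1/\sqrt n}$. Together with (9), it gives

$$
\sqrt n\,\{\hat\delta-\delta(P_{1/\sqrt n})\}=S_n-c+o_p(1)\xrightarrow{d}\mathcal N(0,V).
$$

Thus $\hat\delta$ is regular with limit $\mathcal N(0,V)$.

Next let $T_n$ be any regular estimator, with limit $U$. We may assume that $U$ has finite variance. By (9), $U_n=\sqrt n(T_n-\delta)$ converges in distribution to $U$ under $P$, and to $U+c$ under $P_{1/\sqrt n}$.

Take $G=f_M(U_n)$ in (11), where $f_M(x)=\max\{-M,\min\{x,M\}\}$. Since $f_M$ is bounded and continuous, letting $n\to\infty$ gives

$$
\bigl(\mathbb E[f_M(U+c)-f_M(U)]\bigr)^2\le\bigl(\exp(\|h\|_2^2)-1\bigr)\operatorname{Var}(f_M(U)).
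$$

Now let $M\to\infty$. Dominated convergence yields

$$
\{P(h\psi)\}^2\le\bigl(\exp(\|h\|_2^2)-1\bigr)\operatorname{Var}(U).
$$

Both sides are continuous in $h\in L^2(P)$, so the inequality extends from bounded mean-zero functions to $h=s\psi$ for $s>0$. It then reads

$$
s^2V^2\le\bigl(\exp(s^2V)-1\bigr)\operatorname{Var}(U).
$$

Dividing by $s^2V$ and letting $s\to0$ proves $\operatorname{Var}(U)\ge V$.

**Unbiasedness.** Under (d), the right side of (6) vanishes for both values of $w$. For $i\in D_k$, the difference $\tilde F^{-k}(Z_i)-F(Z_i)$ therefore has mean zero given $\mathcal G_k$ and $X_i$. Taking expectations and averaging gives $\mathbb E[\hat\delta]=PF=\delta$. ∎

*Proof of Corollary 4.1.* The relative error of the pair $(\hat\tau,\tilde\tau)$ is $\phi(\hat\tau)-\|\tilde\tau-\tau\|_2^2$. Applying (7) to this pair gives

$$
|P\tilde F-\phi(\hat\tau)|\le\|\tilde\tau-\tau\|_2^2+C\sum_w\|(\tilde\mu_w-\mu_w)(\tilde e-e)\|_1 .
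$$

For the fitted functions, the right side is $o_p(n^{-1/2})$ by the Cauchy–Schwarz inequality. When $P_t$ is the true law and the guess comes from $P$, it is $O(t^2)$. So this bound replaces (7) in both (9) and (10).

Inequality (8) still holds, because $\tilde F$ is uniformly Lipschitz in the values of $(\tilde\mu_0,\tilde\mu_1,\tilde e)$ over the assumed ranges. The oracle pair has $d=\hat\tau-\tau$, so (c) is the condition $\phi(\hat\tau)>0$. The proofs of normality and efficiency now apply unchanged. ∎

## Appendix C. Counterexamples

Unless stated otherwise, let $X$ be uniform on $(0,1)$, $W$ a fair coin and $Y$ a uniform random sign, all independent. Then $e=1/2$ and $\mu_0=\mu_1=0$. Take $\hat\tau_2=0$. The nuisance guesses are deterministic and equal the truth except where specified. Each example satisfies (a), (b), (c) and the other two parts of Assumption 3.1.

**(i) Fitted propensity near zero.** Let $\hat\tau_1=1$, and let $\tilde e=n^{-2}$ on $(0,1/n)$. With probability tending to $\frac12\exp(-\frac12)$, exactly one treated unit falls in this interval. Its summand is $1\pm2n^2$, while the others are at most $5$ in absolute value. On this event, $|\hat\delta-\delta|$ and $\sqrt{\hat V/n}$ are both $2n(1+o(1))$. The studentized statistic thus puts nonvanishing mass in shrinking neighborhoods of $\pm1$, and cannot converge to $\mathcal N(0,1)$.

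**(ii) Unbounded difference.** Let $\hat\tau_1(x)=\log(1/x)$, which has moments of all orders. Put $p_n=(n\log n)^{-1/2}$, and let $\tilde\mu_1=1$ and $\tilde e=1/4$ on $(0,p_n)$. The product error is $p_n/4=o(n^{-1/2})$. By (6), for $n\ge3$,

$$
\sqrt n\,(\mathbb E[\hat\delta]-\delta)=2\sqrt n\int_0^{p_n}\log(1/x)\,dx\ge\sqrt{\log n}.
$$

The summands are i.i.d. with second moments bounded in $n$. Hence $\sqrt n(\hat\delta-\mathbb E[\hat\delta])$ and $\hat V$ are $O_p(1)$, and the studentized statistic diverges.

**(iii) No noise.** Let $Y=0$ and $\hat\tau_1=1$. Every summand equals $\delta=1$, so $\hat V=0$ and the studentized statistic is undefined.
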